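# Lower bounds for two-grid preconditioning of interior point systems in box-constrained elliptic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-grid preconditioner of Drăgănescu and Petra on the central path of an interior point method. The setting is distributed control of the Poisson equation on $(0,1)^d$, $d=2,3$, with tensor-product linear elements on uniform grids. For a fixed regularization parameter $\beta$, data in $H^2\cap H^1_0$, and a regular interior free boundary, the spectral distance between the preconditioner and the inverse has exact order $h^2(h^2+\mu)^{-3/4}$, where $\mu$ is the barrier parameter. No other coarse solver improves this order. We then construct a problem with a flat free boundary for which, when $Ch^4\le\beta\le ch$ and $\mu$ is sufficiently small, every Krylov method with this preconditioner needs at least order $(h/\beta)^{d/6}$ fine-grid matrix-vector products for some right-hand side. The bound is attained for $d=2$. For $d=3$ and $\beta=h^p$, $5/2<p<4$, it exceeds by a power of $1/h$ the number needed by unpreconditioned conjugate gradients in exact arithmetic.

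## 1. Introduction

This work is concerned with the limits of multigrid preconditioning for the problem

$$
\text{minimize }\ \tfrac12\|Ku-f\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2,\qquad a\le u\le b,\tag{1.1}
$$

where $K=(-\Delta)^{-1}$ with Dirichlet conditions on $\Omega=(0,1)^d$, $d\in\{2,3\}$, and $a<b$ are constants.

Without the bounds, (1.1) is an equation of the second kind, and the multigrid preconditioner of Drăgănescu and Dupont [5] improves as the mesh is refined. Drăgănescu and Petra [6] carried this construction over to interior point methods (IPMs). Their rescaled Newton matrix is $G=I+\lambda^{-1/2}K_h^*K_h\lambda^{-1/2}$, where $\lambda\ge\beta$ contains the barrier terms. Theorem 4.9 of [6] bounds the spectral distance from their two-grid preconditioner $S_h$ to $G^{-1}$ by

$$
Ch^2\|\lambda^{-1/2}\|_{W^2_\infty},\tag{1.2}
$$

provided this quantity is small. They expect, and observe numerically, that the last factor grows as the barrier parameter $\mu$ decreases. This leaves open how much of the resulting loss belongs to the estimate, how much to the method, and what it costs in fine-grid matrix-vector products (mat-vecs).

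We give two answers. For fixed $\beta$ and nondegenerate data (Condition 3.2), Theorem 4.4 shows that on the central path

$$
d_\sigma(S_h,G^{-1})\asymp h^2(h^2+\mu)^{-3/4}.
$$

The preconditioner thus converges uniformly in small $\mu$, which (1.2) does not imply, but its order falls from $2$ to exactly $1/2$. The lower bound holds for every preconditioner that differs from the identity by an operator with range in the coarse space. This includes the V- and W-cycles of [6], with any rule for coarsening $\lambda$.

The main result, Theorem 5.4, concerns the dependence on $\beta$. Without constraints, $S_h$ is accurate as soon as $\beta\gg h^4$. We show that a single flat free boundary moves this threshold to $\beta\gg h$. For $Ch^4\le\beta\le ch$ and sufficiently small $\mu$, the worst-case number of Krylov steps needed to halve the energy norm of the error, in exact arithmetic, is as follows.

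| | $d=2$ | $d=3$ |
|---|---|---|
| two-grid, no constraints | $1$ | $1$ |
| two-grid, example of Section 5 | $\asymp(h/\beta)^{1/3}$ | $\gtrsim(h/\beta)^{1/2}$ |
| unpreconditioned conjugate gradients (CG) for $G$ | $\lesssim\beta^{-1/4}$ | $\lesssim\beta^{-3/10}$ |

The closest earlier results concern semismooth Newton methods. Drăgănescu [4] proved an upper bound of order $h^{1/2}/\beta$ for a related preconditioner and traced the exponent to the elements along the boundary of the inactive set. Drăgănescu and Saraswat [7] obtained order $h/\beta$ for piecewise constant controls and regular inactive sets, using nonconforming coarse spaces. The same boundary layer drives our results. We know of no earlier lower bound for the preconditioner of [6] on the central path, for either the spectral distance or the iteration count. Preconditioners for the unreduced optimality system, such as those in [10, 11], have a different structure and are not subject to our bounds.

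The analysis in [6] is written for triangles, with rectangular elements and three dimensions indicated as extensions. We use rectangular elements throughout and prove the upper bounds that we need.

Sections 2 and 3 describe the discretization and the central path. Section 4 determines the spectral distance, and Section 5 treats the iteration count. Appendix A contains two lemmas on polynomials.

## 2. Notation and discrete problem formulation

Let $h=1/n$, where $n\ge8$ is a power of two. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise $d$-linear functions on the uniform grid, and let $I_h$ be nodal interpolation. Products of grid functions are taken node by node. Unless marked otherwise, norms and adjoints refer to the lumped inner product
$$\langle u,v\rangle=h^d\sum_P u(P)v(P),$$
summed over interior nodes, or to its analogue on $V_{2h}$. As in [6], the discrete problem is

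$$
\text{minimize }\ \tfrac12\|K_hu-f_h\|^2+\tfrac\beta2\|u\|^2,\qquad a\le u(P)\le b,\tag{2.1}
$$

where $K_h$ is the Galerkin solution operator. We put $B=K_h^{-1}$.

We write $D_i$ and $D_i^-$ for forward and backward divided differences, $D_i^2=D_iD_i^-$, and $s_1(A)\ge s_2(A)\ge\dots$ for singular values. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except under Condition 3.2, where they may depend on the fixed problem.

Let $J:V_{2h}\to V_h$ be the embedding, $\Pi:V_h\to V_{2h}$ the exact $L^2$-projection, and $\iota$ the restriction to coarse nodes. Set
$$P_1=J,\qquad P_2=\Pi^*=M_hJM_{2h}^{-1},$$
where $M_h$ is the mass operator.

In one dimension $M_h=I+h^2D^2/6$. The functions $\psi_k=\sqrt2\sin k\pi x$, $1\le k<n$, form an orthonormal basis. With $\tau=\sin^2(k\pi h/2)$, the eigenvalue of $-D^2$ on $\psi_k$ is $4\tau/h^2$, and that of $B$ is

$$
\nu(\tau)=\frac{4\tau}{h^2(1-2\tau/3)}\asymp k^2,\qquad \nu(\tau)=\pi^2k^2+O(h^2k^4).\tag{2.2}
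$$

For $k<n/2$ put $\psi_k^0=\psi_k$ and $\psi_k^1=-\psi_{n-k}$. Both restrict to the coarse basis function $\psi_k^c$, while $\iota\psi_{n/2}=0$. The coarse counterpart of $\nu$ is $\nu_c(\tau)=\frac14\nu(4\tau(1-\tau))$, and

$$
P_1\psi_k^c=(1-\tau)\psi_k^0+\tau\psi_k^1,\qquad
P_2\psi_k^c=\frac{(1-\tau)(3-2\tau)\psi_k^0+\tau(1+2\tau)\psi_k^1}{3-8\tau(1-\tau)}.\tag{2.3}
$$

In $d$ dimensions the bases and transfer operators are tensor products, and $B$ has eigenvalues $\sum_i\nu(\tau_i)$. In particular $K_h^*=K_h$. Let $U:V_{2h}\to V_h$ be the isometry $\psi_k^c\mapsto\psi_k$. The sine polynomial $\tilde v$ interpolating $v\in V_h$ satisfies $\|\tilde v\|_{H^4}\asymp\|B^2v\|$.

**Lemma 2.1.** *In dimensions $1,2,3$, and for $l=1,2$,*
$$
\|(P_l\iota-I)v\|\lesssim h^2\|Bv\|\asymp h^2\sum_i\|D_i^2v\|,\qquad \|K_{2h}U^*-\iota K_h\|\lesssim h^2,
$$
*and $\|v\|_\infty+\sum_i\|D_iv\|\lesssim\|Bv\|$.*

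*Proof.* Group the sine modes that have the same restriction, up to sign. Modes annihilated by $\iota$ are treated singly. It suffices to prove the first two estimates for each mode, since different groups give orthogonal contributions.

If all $k_i<n/2$, they follow from (2.3) and from $\nu-\nu_c=O(h^2k^4)$. Otherwise the eigenvalue of $h^2B$ is bounded below, and they follow from the boundedness of $P_l$ and $\iota$. The last estimate follows from (2.2), the Cauchy–Schwarz inequality, and $\sum_k|k|^{-4}<\infty$. ∎

## 3. The central path and its linear systems

We divide the complementarity parameter of [6] by the nodal weight $h^d$ and call the result $\mu$. The central point $u_\mu$ of (2.1) then satisfies
$$
\beta u+K_h(K_hu-f_h)-\frac\mu{u-a}+\frac\mu{b-u}=0.
$$
The rescaled Newton matrix at this point is

$$
G=I+\theta K_h^2\theta,\qquad \theta=\lambda^{-1/2},\qquad \lambda=\beta+\frac{\mu}{(u_\mu-a)^2}+\frac\mu{(b-u_\mu)^2}.\tag{3.1}
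$$

Put $\delta=(\mu/\beta)^{1/2}$. Define the increasing bijection $\Phi:(a,b)\to\mathbb R$ and the function $\Theta:\mathbb R\to(0,1)$ by
$$
\Phi(u)=u-\frac{\delta^2}{u-a}+\frac{\delta^2}{b-u},\qquad \Theta(\Phi(u))=\Phi'(u)^{-1/2}.
$$
With $q_{h,\mu}=\beta^{-1}K_h(f_h-K_hu_\mu)$ we have

$$
u_\mu=\Phi^{-1}(q_{h,\mu}),\qquad\theta=\beta^{-1/2}\Theta(q_{h,\mu}).\tag{3.2}
$$

**Lemma 3.1.** *Let $\varrho_0(\xi)=\operatorname{dist}(\xi,\{a,b\})$ and $\varrho=\varrho_0+\delta$.*

(a) *$|\Phi^{-1}-\operatorname{proj}_{[a,b]}|\le\delta$. Moreover, $\Theta\le\delta/\varrho_0$ outside $[a,b]$, and $\Theta\ge(1+2\delta^2/\varrho_0^2)^{-1/2}$ in $(a,b)$.*

(b) *$|\Theta'|\lesssim\delta\varrho^{-2}$ and $|\Theta''|\lesssim\delta\varrho^{-3}$.*

(c) *For each $A>1$ there is $c_A>0$ such that $\Theta''\ge c_A\delta^{-2}$ on $[a-A\delta,a-\delta]$ for all small $\delta$.*

*Proof.* By symmetry, let $\xi=\Phi(u)$ with $u\le(a+b)/2$. Put $t=(u-a)/\delta$ and $\omega=\Phi'(u)$. Then
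$$0\le u-\xi\le\delta/t,\qquad 1+t^{-2}\le\omega\le1+2t^{-2}.$$
If $\xi\le a$, then $t\le1$, $\varrho_0\le\delta/t$ and $\Theta\le t$. If $\xi>a$, then $u-\xi\le\delta\min(t,1/t)$ and $\varrho_0\le\delta t$. This proves (a), and also $\varrho\le2\delta\max(t,1/t)$.

With primes on $\omega$ denoting derivatives in $u$,
$$
\Theta'=-\tfrac12\omega^{-5/2}\omega',\qquad\Theta''=\tfrac54\omega^{-9/2}(\omega')^2-\tfrac12\omega^{-7/2}\omega''.
$$
Since $|\omega'|\lesssim\delta^{-1}t^{-3}$ and $|\omega''|\lesssim\delta^{-2}t^{-4}$, we obtain $|\Theta^{(j)}|\lesssim\delta^{-j}\min(t,1/t)^{j+1}$ for $j=1,2$. This gives (b).

Finally, as $\delta\to0$, locally uniformly in $x$,
$$
\delta^2\Theta''(a+\delta x)\to(2-3t^2)\,t^{-6}(1+t^{-2})^{-9/2},\qquad x=t-1/t.
$$
The limit is positive for $x\le-1$, which gives (c). ∎

Let $\hat u$ solve (1.1) and put $q=\beta^{-1}K(f-K\hat u)$. The optimality condition is $\hat u=\operatorname{proj}_{[a,b]}q$.

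**Condition 3.2.** *The parameters $\beta>0$ and $a<0<b$ and the function $f\in H^2\cap H_0^1$ are fixed, and $f_h=I_hf$. The free boundary $\Gamma=\{q=a\}\cup\{q=b\}$ is nonempty, and $\nabla q\ne0$ on $\Gamma$.*

For an example, let $q$ be a large multiple of $\prod_i\sin\pi x_i$ and take $f=K\operatorname{proj}_{[a,b]}q-\beta\Delta q$.

**Lemma 3.3.** *Under Condition 3.2, $\tilde q_{h,\mu}\to q$ in $C^2(\overline\Omega)$ as $(h,\mu)\to(0,0)$.*

*Proof.* The Bramble–Hilbert lemma on cubes of side $2h$ gives $\|D_i^2I_hf\|\lesssim|f|_{H^2}$. Hence $B^2q_{h,\mu}=\beta^{-1}(Bf_h-u_\mu)$ is bounded. The functions $\tilde q_{h,\mu}$ are therefore bounded in $H^4$ and precompact in $C^2(\overline\Omega)$.

Let $q_*$ be a limit point. Discrete sine coefficients are Riemann sums, so (2.2), (3.2) and Lemma 3.1(a) give $q_*=\beta^{-1}K(f-K\operatorname{proj}_{[a,b]}q_*)$. Thus $\operatorname{proj}_{[a,b]}q_*$ solves (1.1), and $q_*=q$ by uniqueness. ∎

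## 4. The two-grid preconditioner

### 4.1. Definition and factorization

With $\theta_c=\iota\theta$, the preconditioner of [6] is $S_h=N^{-1}$, where

$$
N=I+J\theta_cK_{2h}^2\theta_c\Pi,\qquad S_h=I-J\Pi+J(I+\theta_cK_{2h}^2\theta_c)^{-1}\Pi.\tag{4.1}
$$

The operators $G$, $N$ and $S_h$ are defined and invertible for every $\theta\ge0$, and depend continuously on $\theta$. For a preconditioner $S$ put
$$\|v\|_G=\langle Gv,v\rangle^{1/2},\qquad\operatorname{err}(S)=\|I-SG\|_G.$$

We take the spectral distance of [5, 6] in the lumped inner product, in which $G$ is symmetric. Thus $d_\sigma(S,G^{-1})$ is the supremum of $|\ln z|$ over the numerical range of $G^{1/2}SG^{1/2}$. We set it to $\infty$ if this range leaves the open right half-plane. The numerical radius lies between half the norm and the norm, so

$$
d_\sigma\ge\ln(1+\operatorname{err}(S)/2),\qquad d_\sigma\le2\operatorname{err}(S)\ \text{ if }\operatorname{err}(S)\le\tfrac12.\tag{4.2}
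$$

**Lemma 4.1.** *Let $X=\theta K_h$. There are operators $E_1,E_2$ such that*

$$
Z:=G^{-1/2}NG^{-1/2}-I=G^{-1/2}(XE_2^*+E_1X^*+E_1E_2^*)G^{-1/2},\tag{4.3}
$$

$$
\|E_ly\|\lesssim h^2\sum_i\|D_i^2(\theta K_hy)\|+h^2\|\theta\|_\infty\|y\|.\tag{4.4}
$$

*Both $G^{-1/2}$ and $G^{-1/2}X$ have norm at most one.*

*Proof.* Put $X_l=P_l\theta_cK_{2h}U^*$. Then $G=I+XX^*$ and $N=I+X_1X_2^*$. Apply Lemma 2.1 to
$$
E_l:=X_l-X=(P_l\iota-I)\theta K_h+P_l\theta_c(K_{2h}U^*-\iota K_h).\qquad∎
$$

**Proposition 4.2.** *Extend $\theta$ to the boundary nodes in any way, and put*
$$\|\theta\|_*=\|\theta\|_\infty+\sum_i\bigl(\|D_i\theta\|_\infty+\|D_i^2\theta\|\bigr).$$
*If $h^2\|\theta\|_*$ is sufficiently small, then $\operatorname{err}(S_h)\lesssim h^2\|\theta\|_*$. In particular, for $\lambda\equiv\beta$ and small $h^4/\beta$, we have $\operatorname{err}(S_h)\lesssim h^2/\sqrt\beta$.*

*Proof.* The product rule

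$$
D_i^2(\theta g)=\theta D_i^2g+gD_i^2\theta+D_i\theta\,D_ig+D_i^-\theta\,D_i^-g,\tag{4.5}
$$

together with (4.4) and Lemma 2.1, gives $\|E_l\|\lesssim h^2\|\theta\|_*$. Now use (4.3) and $\operatorname{err}(S_h)=\|I-(I+Z)^{-1}\|$. ∎

### 4.2. Analysis along the central path

Second differences enter Proposition 4.2 only in the mean square. On the central path they concentrate in a layer of width $\delta_h=h+\delta$. We write $\tilde q=\tilde q_{h,\mu}$ and extend $\theta$ to $\overline\Omega$ as $\beta^{-1/2}\Theta(\tilde q)$.

**Lemma 4.3.** *Under Condition 3.2, the following hold for small $h$ and $\mu$.*

(a) *$\|D_i\theta\|_\infty\lesssim\delta_h^{-1}$ and $\|D_i^2\theta\|\lesssim\delta_h^{-3/2}$.*

(b) *A fixed compact subset of $\Omega$ contains a set $\mathcal N$ of nodes with odd first index such that $h^d\#\mathcal N\gtrsim\delta_h$ and $D_1^2\theta\gtrsim\delta_h^{-2}$ on $\mathcal N$.*

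*Proof.* (a) The first bound follows from $0<\Theta<1$ and $|\Theta'|\lesssim\delta^{-1}$.

By Lemma 3.3 and the regularity of $\Gamma$, the nodes with $\varrho(\tilde q)\le r$ have total weight $O(r+h)$. Fix $C_1\ge2\sup|\nabla\tilde q|$. At a node with $\varrho\ge C_1h$, the value of $\varrho$ changes by at most a factor of two within distance $h$. There Lemma 3.1(b) gives $|D_i^2\theta|\lesssim\delta\varrho^{-3}$. Summing over dyadic ranges of $\varrho$, these nodes contribute $O(\delta^2\delta_h^{-5})$ to $\|D_i^2\theta\|^2$. The remaining nodes exist only if $\delta<C_1h$, and they contribute $O(h\cdot h^{-4})$.

(b) Changing signs if necessary, assume $\{q=a\}\neq\emptyset$. Let $0<\gamma_0\le|\nabla q|\le\gamma_1$ on $\Gamma$. Take $\alpha\in(0,\frac12]$, to be fixed below, and let $x_*$ maximize $\sqrt{1-\alpha^2}\,x_1+\alpha x_2$ on the compact set $\{q\le a\}\subset\Omega$. Then $q(x_*)=a$, and $\nabla q(x_*)$ points in the maximized direction. On a fixed cube about $x_*$, for small $h$ and $\mu$,
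$$
\gamma_0/2\le\partial_1\tilde q\le2\gamma_1,\qquad\alpha\gamma_0/2\le\partial_2\tilde q\le2\alpha\gamma_1.
$$
We find an interval $\mathcal I$ such that $D_1^2\theta(P)\gtrsim\delta_h^{-2}$ whenever $\tilde q(P)\in\mathcal I$ and $P\pm he_1$ lie in this cube. Put $c_0=\gamma_0/64$.

If $\delta\le c_0h$, take $\mathcal I=[a-\gamma_0h/4,\,a-\gamma_0h/8]$. Then $\tilde q(P+he_1)\ge a+\gamma_0h/4$. By Lemma 3.1(a), $\Theta(\tilde q)$ is at most $1/8$ at $P$ and at least $3/4$ at $P+he_1$. Its undivided second difference is therefore at least $1/2$.

If $\delta>c_0h$, put $c_1=2\gamma_1/c_0$ and take $\mathcal I=[a-(c_1+2)\delta,\,a-(c_1+1)\delta]$. Between $P-he_1$ and $P+he_1$ we have $-2c_1-2\le(\tilde q-a)/\delta\le-1$. Lemma 3.1(b,c) gives $\partial_1^2\Theta(\tilde q)\ge c\delta^{-2}-C\delta^{-1}$ on this segment, which suffices.

In both cases $|\mathcal I|\ge c_2\delta_h$ with $c_2$ independent of $\alpha$. Fix $\alpha\le c_2/(4\gamma_1)$. Since $\mathcal I$ shrinks to $a$, the function $\tilde q$ traverses $\mathcal I$ inside the cube on every grid line parallel to $e_2$ within a fixed small distance of $x_*$. Its increments between nodes are at most $2\alpha\gamma_1h\le|\mathcal I|/2$. Each such line thus has $\gtrsim\delta_h/h$ nodes with $\tilde q\in\mathcal I$, and $\gtrsim h^{1-d}$ of the lines have odd first index. ∎

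**Theorem 4.4.** *Under Condition 3.2, for all sufficiently small $h$ and $\mu$,*
$$
d_\sigma(S_h,G^{-1})\asymp\operatorname{err}(S_h)\asymp h^2(h^2+\mu)^{-3/4}.
$$
*Both lower bounds hold, with constants independent of $S$, for every linear operator $S$ with $\operatorname{range}(S-I)\subset V_{2h}$.*

*Proof.* Lemma 4.3(a) gives $h^2\|\theta\|_*\lesssim h^2\delta_h^{-3/2}\le h^{1/2}$. The upper bounds follow from Proposition 4.2 and (4.2).

For the lower bounds, let $e$ equal one at every interior node, and put $g=K_h^2\theta$. Then $\|e\|_G\lesssim1$ and
$$(I-SG)e=-\theta g-(S-I)Ge.$$
Consequently $\operatorname{err}(S)\gtrsim\operatorname{dist}(\theta g,V_{2h})$.

The functions $\tilde g$ are bounded in $H^4$. As in Lemma 3.3, and by Lemma 3.1(a), they converge in $C^2$ to $\beta^{-1/2}K^2\mathbf 1_{\{a<q<b\}}$. This limit is positive in $\Omega$ by the strong maximum principle. By (4.5) and Lemma 4.3,
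$$D_1^2(\theta g)\ge c\delta_h^{-2}-C\delta_h^{-1}\quad\text{on }\mathcal N.$$
Every $v\in V_{2h}$ has $D_1^2v=0$ at nodes with odd first index, and $\|h^2D_1^2\|\le4$. Therefore
$$\operatorname{dist}(\theta g,V_{2h})\gtrsim h^2\delta_h^{-2}\delta_h^{1/2}.$$
The bound for $d_\sigma$ follows from (4.2). ∎

Lemma 4.3(b) also shows that (1.2) is at least of order $h^2/(h^2+\mu)$, however $\lambda$ is interpolated. That estimate therefore gives no convergence when $\mu\lesssim h^2$.

## 5. The number of fine-grid mat-vecs

### 5.1. The metric and the example

A large spectral distance need not cause slow convergence, because a Krylov method removes a few outlying eigenvalues cheaply. We therefore bound the number of steps directly.

Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. Define $m(S,\mathrm{tol})$ as the least $m$ such that
$$
\min_{p\in\mathcal P_m}\|p(SG)e\|_G\le\mathrm{tol}\,\|e\|_G\qquad\text{for all }e\in V_h.
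$$
With a fixed preconditioner $S$, the errors of GMRES, BiCGSTAB and the conjugate gradient squared method used in [6] all have the form $p(SG)e$. Reaching degree $m$ takes at least $m-1$ mat-vecs with $G$. The number $m(I,\mathrm{tol})$ is the worst-case CG iteration count.

**Example.** Take $a=0$, $b=1$, and
$$
q=\tfrac14(\sin\pi x_1-\sin2\pi x_1)\prod_{i\ge2}\sin\pi x_i,\qquad\hat u=\max(q,0),
$$
$$
f=K\hat u-\beta\Delta q,\qquad f_h=K_hI_h\hat u+\beta BI_hq.
$$
Then $f_h\to f$ in $L^2$ as $h\to0$. In $\Omega$ we have $q<0$ for $x_1<1/3$ and $0<q\le1/2$ for $x_1>1/3$. The optimality conditions show that $\hat u$ solves (1.1) and $I_h\hat u$ solves (2.1).

For fixed $h$ and $\beta$, the central path converges to the discrete solution, so $q_{h,\mu}\to I_hq$ as $\mu\downarrow0$. No node has $x_1=1/3$. Hence Lemma 3.1(a) gives

$$
\theta\to\beta^{-1/2}\chi,\qquad\chi=\mathbf 1_{\{x_1>1/3\}}.\tag{5.1}
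$$

We first analyze this limiting weight. Put $L=(h/\beta)^{1/3}$.

### 5.2. Eigenvalues generated by the free boundary

In this subsection $B$, $U$, $P_l$ and $\iota$ denote the one-dimensional operators in $x_1$, and $B_c$ is the coarse version of $B$. Let $Y$ be the one-dimensional fine space.

For $k=(k_2,\dots,k_d)$ with $1\le k_i<n/2$, consider the block
$$
Y\otimes\operatorname{span}\Bigl\{\bigotimes_{i\ge2}\psi_{k_i}^{\alpha_i}:\alpha\in\{0,1\}^{d-1}\Bigr\}.
$$
These are the usual spaces of two-grid harmonics [13] in the tangential variables. They are mutually orthogonal and invariant under $G$ and $N$. We identify $Y$ with the component $\alpha=0$.

Put $w_i=k_i^2$ and $\tau_i=\sin^2(\pi h\sqrt{w_i}/2)$, and define
$$
\sigma_\alpha=\sum_{\alpha_i=0}\nu(\tau_i)+\sum_{\alpha_i=1}\nu(1-\tau_i),\qquad\sigma=\sigma_0,\qquad\sigma_c=\sum_i\nu_c(\tau_i).
$$
Let $j_l$ be the tensor product of the coefficient pairs of $P_l$ in (2.3). On the block,

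$$
G(w)=\bigoplus_\alpha\bigl(I+\theta(B+\sigma_\alpha)^{-2}\theta\bigr),\qquad N(w)=I+X_1X_2^T,\tag{5.2}
$$

where $X_l=\bigl(P_l\theta_c(B_c+\sigma_c)^{-1}U^*\bigr)\otimes j_l$.

Asymptotic formulas for the eigenvalues do not by themselves exclude clustering. To control the spacing we extend (5.2) to complex $w$, using that $\tau_i$ is entire in $w_i$. The transpose ${}^T$ refers to the bilinear extension of the inner product, and norms remain Hermitian.

Let $\varepsilon\le1/16$ be a small absolute constant. Implied constants in this subsection do not depend on it. Assume $h^4\le\varepsilon^8\beta$ and $\beta\le1/16$. Write $\Sigma w=\sum_iw_i$ and
$$
\mathcal R=\{w\in[0,\infty)^{d-1}:\ \varepsilon^{-1}\le\pi(\Sigma w)^{1/2}\le\varepsilon^{2/3}L\}.
$$
Fix $w^0\in\mathcal R$, and put $\kappa=\pi(\Sigma w^0)^{1/2}$ and $\eta=(L/\kappa)^{3/2}$. Then

$$
\kappa^{-1}\le\varepsilon,\qquad h\kappa\le\varepsilon,\qquad\eta^{-1}\le\varepsilon.\tag{5.3}
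$$

Let $w$ range over the polydisc $|w_i-w_i^0|\le\Sigma w^0/100$. Taylor expansion gives the following facts:

- Both $\sigma$ and $\sigma_c$ equal $\pi^2\Sigma w+O(h^2\kappa^4)$.
- For $\alpha\neq0$, $\sigma_\alpha=12|\alpha|h^{-2}(1+O(h^2\kappa^2))$.
- Each $j_l$ differs from the coordinate vector $\alpha=0$ by $O(h^2\kappa^2)$.

In particular $|\sigma_\alpha(w)/\sigma_\alpha(w^0)-1|\le1/10$. Put $R=(B+\sigma)^{-1}$, $X=\theta R$ and $G_0=G(w^0)$. Comparing the commuting resolvents at $w$ and $w^0$ gives $\|G_0^{-1/2}G(w)G_0^{-1/2}-I\|\le1/2$ and

$$
\|G_0^{1/2}G(w)^{-1}G_0^{1/2}\|\le2,\qquad\|G_0^{-1/2}X\|\le2.\tag{5.4}
$$

Let $x_-<1/3<x_+$ be the nodes next to the free boundary, and let $x_0$ be the one with odd index. Write $\mathbf 1_x$ for the nodal function at $x$. The grid function $\zeta=\chi-x$ belongs to $Y$ and satisfies $h^2D^2\zeta=\mathbf 1_{x_-}-\mathbf 1_{x_+}$. Define
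$$r_l=(P_l\iota-I)\zeta.$$

**Lemma 5.1.** *We have $\|r_l\|\lesssim h^{1/2}$ and $r_2^TG(w)^{-1}r_1=\frac h4(1+O(\varepsilon))$.*

*Proof.* The norm bound follows from Lemma 2.1. Linear interpolation gives $r_1=\pm\frac12\mathbf 1_{x_0}$.

At an odd node $M_hJ$ and $J$ take the same value, and
$$
M_{2h}^{-1}\iota\zeta=\iota\zeta-\tfrac16M_{2h}^{-1}(\mathbf 1_{x_0-h}-\mathbf 1_{x_0+h}).
$$
Average this identity over the coarse nodes $x_0\pm h$. The off-diagonal entries of $M_{2h}^{-1}$ cancel by symmetry. Thus $|r_2(x_0)-r_1(x_0)|$ is $1/12$ of the difference between two adjacent diagonal entries.

If $A$ is the adjacency matrix of the coarse path, then $M_{2h}^{-1}=\frac32\sum_{i\ge0}(-A/4)^i$ with $\|A\|\le2$. The two diagonal entries of $A^i$ agree for $i<n/6-1$, since no walk of that length reaches the boundary. The difference is therefore $O(2^{-n/6})=O(h)$, and
$$r_2^Tr_1=\tfrac h4(1+O(h)).$$

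It remains to prove $\|(I-G^{-1})r_1\|\lesssim\varepsilon h^{1/2}$. On $Y$ we have $I-G^{-1}=G^{-1}XX^T$, and (5.4) gives $\|G^{-1}\|\le2$ and $\|G^{-1}X\|\le4$. If $x_0=x_-$, then $\theta r_1=0$, and there is nothing to prove.

If $x_0=x_+$, put $\ell=\beta^{1/4}$. Let $\varphi(x_0+t)=t(1-t/\ell)^2$ for $0\le t\le\ell$, and $\varphi=0$ elsewhere. Then $\varphi-(x-x_0)_+$ has a Lipschitz derivative with constant $O(1/\ell)$, and it is affine on each side of $[x_0,x_0+\ell]$. Hence, for the appropriate sign,
$$
r_1=r'\pm\tfrac h2D^2\varphi,\qquad\|r'\|\lesssim h\ell^{-1/2}.
$$
Since $\chi=1$ on the support of $D^2\varphi$, and $\|RD^2\|\le1$,
$$
\|X^T(hD^2\varphi)\|\le h\beta^{-1/2}\|\varphi\|\lesssim h\ell^{-1/2}.
$$
Thus $\|(I-G^{-1})r_1\|\lesssim h\ell^{-1/2}\le\varepsilon h^{1/2}$. ∎

**Lemma 5.2.** *Define $v$ by $v^Ty=(Ry)(x_0)$. Then*
$$
\|v\|\lesssim\kappa^{-3/2},\qquad v^Tv=\tfrac14\sigma^{-3/2}(1+O(\varepsilon)),\qquad X_l=X+\beta^{-1/2}r_lv^T+O(\varepsilon\eta).
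$$

*Proof.* Let $\nu_m$ be the eigenvalues of $B$, so that $|\nu_m+\sigma|\asymp m^2+\kappa^2$. The expansion $v=\sum_m\psi_m(x_0)(\nu_m+\sigma)^{-1}\psi_m$ gives the norm bound and
$$
v^Tv=\sum_{m=1}^{n-1}\frac{1-\cos2\pi mx_0}{(\nu_m+\sigma)^2}
=\sum_{m=1}^\infty\frac{1-\cos2\pi mx_0}{(\pi^2m^2+\sigma)^2}+O(h^2\kappa^{-1}).
$$
The function $t\mapsto(\pi^2t^2+\sigma)^{-2}$ has total variation $O(\kappa^{-4})$ on $[0,\infty)$, and its integral is $\frac14\sigma^{-3/2}$. The partial sums of $\cos2\pi mx_0$ are bounded because $|x_0-1/3|\le h$. Comparison with the integral and summation by parts show that the last series equals $\frac14\sigma^{-3/2}+O(\kappa^{-4})$. Now use (5.3).

As in Lemma 2.1, comparison of eigenvalues gives $\|(B_c+\sigma_c)^{-1}U^*-\iota R\|\lesssim h^2$. With $\|R\|\lesssim\kappa^{-2}$ and the estimate for $j_l$, this yields
$$
X_l-X=\beta^{-1/2}\bigl[(P_l\iota-I)\chi R+O(h^2)\bigr].
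$$
Let $g=Ry$. Then $\|D^2g\|\le\|y\|$ and
$$\|Dg\|_\infty\lesssim\Bigl(\sum_m\frac{m^2}{(m^2+\kappa^2)^2}\Bigr)^{1/2}\|y\|\lesssim\kappa^{-1/2}\|y\|.$$
A direct calculation gives
$$
h^2D^2\bigl(\chi g-g(x_0)\zeta\bigr)=h^2\chi D^2g+\bigl(g(x_+)-g(x_0)\bigr)\mathbf 1_{x_-}-\bigl(g(x_-)-g(x_0)\bigr)\mathbf 1_{x_+}.
$$
By Lemma 2.1,
$$\|(P_l\iota-I)\chi g-g(x_0)r_l\|\lesssim(h^2+h^{3/2}\kappa^{-1/2})\|y\|.$$
Finally, $\beta^{-1/2}h^2\le\beta^{-1/2}h^{3/2}\kappa^{-1/2}=h\kappa\eta\le\varepsilon\eta$. ∎

**Proposition 5.3.** *If $\varepsilon$ is sufficiently small, there is a smooth real function $\Psi$ on $\mathcal R$ with*

$$
\tfrac12\Sigma w\le\Psi(w)\le2\Sigma w,\qquad\tfrac12\le\frac{\partial\Psi}{\partial w_i}\le2,\tag{5.5}
$$

*such that $16\pi^3(\beta/h)\Psi(w)^{3/2}$ is an eigenvalue of $N(w)^{-1}G(w)$.*

*Proof.* The operators $\beta^{-1/2}r_lv^T$ have norm $O(\eta)$, and $1+\eta\lesssim\varepsilon\eta^2$. Substituting Lemma 5.2 into (5.2) and using (5.4), we obtain on the polydisc
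$$
G_0^{1/2}G^{-1}NG_0^{-1/2}=F+O(\varepsilon\eta^2),\qquad F=\beta^{-1}(v^Tv)\,G_0^{1/2}G^{-1}r_1r_2^TG_0^{-1/2}.
$$
The operator $F$ has rank one and norm $O(\eta^2)$. By Lemmas 5.1 and 5.2, its trace is
$$
\Lambda_0(w)=\beta^{-1}(v^Tv)\,r_2^TG^{-1}r_1=\frac{h\,(1+O(\varepsilon))}{16\pi^3\beta(\Sigma w)^{3/2}}.
$$
In particular $|\Lambda_0|\asymp\eta^2$. On the circle $|z-\Lambda_0|=\sqrt\varepsilon\,|\Lambda_0|$, the resolvent
$$(z-F)^{-1}=z^{-1}\bigl(I+F/(z-\Lambda_0)\bigr)$$
has norm $O(\varepsilon^{-1/2}\eta^{-2})$. Its product with the perturbation is $O(\sqrt\varepsilon)$, so no eigenvalue crosses the circle as the perturbation is switched on.

Hence $G^{-1}N$ has exactly one eigenvalue $\Lambda(w)$ inside the circle, counted with multiplicity. It is holomorphic in $w$, and it is real for real $w$ by conjugation symmetry. It does not depend on $w^0$, because $\Lambda_0(w)$ does not.

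Put $\Psi=\bigl(h/(16\pi^3\beta\Lambda)\bigr)^{2/3}$. Then $\Psi-\Sigma w=O(\sqrt\varepsilon\,\Sigma w^0)$ on the polydisc. Cauchy's estimate gives $\partial_i\Psi(w^0)=1+O(\sqrt\varepsilon)$. ∎

### 5.3. The iteration count

We now fix $\varepsilon$ so that Proposition 5.3 holds.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $h^4/c\le\beta\le ch$ and $0<\mathrm{tol}\le1/2$. Then there is $\mu_0=\mu_0(h,\beta,\mathrm{tol})>0$ such that, at every central point of the Example with $\mu\le\mu_0$:*

(a) *$m(S_h,\mathrm{tol})\gtrsim(h/\beta)^{d/6}$ for $d=2,3$;*

(b) *$m(S_h,\mathrm{tol})\lesssim(h/\beta)^{1/3}+\ln(1/\mathrm{tol})$ for $d=2$;*

(c) *$m(I,\mathrm{tol})\lesssim\beta^{-d/(2d+4)}\ln(1/\mathrm{tol})$ for $d=2,3$.*

*Proof.* (a) First let $\theta=\beta^{-1/2}\chi$. Put $k_-=\lceil1/\varepsilon\rceil$ and $k_+=\lfloor\varepsilon^{2/3}L/5\rfloor$. For small $c$ we have $k_-<k_+\asymp L$. The region $\mathcal R$ contains all $w\ge0$ with $k_-^2\le\Sigma w\le2k_+^2$.

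Proposition 5.3 supplies a positive eigenvalue of $S_hG$ in each corresponding block. Eigenvectors from different blocks are $G$-orthogonal. The square roots of these eigenvalues are proportional to $\Psi^{3/4}$, and we estimate their gaps.

For $d=2$ use $w=k^2$ with $k_-\le k\le k_+$. By (5.5), consecutive values of $\Psi^{3/4}$ differ by $O(k^{1/2})=O(L^{1/2})$.

For $d=3$ we adapt the elementary argument for gaps between sums of two squares [2]. For $k_-\le k<k_+$ use $w=(k^2,j^2)$ with $1\le j\le j_k:=\lceil3\sqrt k\,\rceil\le k$, and also use $w=(k_+^2,1)$. By (5.5),
$$
\Psi(k^2,j_k^2)-\Psi(k^2,1)\ge\tfrac12(9k-1)\ge2(2k+1)\ge\Psi((k+1)^2,1)-\Psi(k^2,1).
$$
As $j$ increases, the values therefore traverse $[\Psi(k^2,1),\Psi((k+1)^2,1)]$ in steps of size $O(\sqrt k)$. Since $\Psi\asymp k^2$ there, the steps in $\Psi^{3/4}$ are $O(1)$.

In both cases the first value of $\Psi^{3/4}$ is $O(1)$, and the value at $k_+$ is $\asymp L^{3/2}$. Divide by the latter and discard any values above one. Every point of $[0,1]$ is then within $O(L^{-d/2})$ of a remaining value. Lemma A.1 gives an integer $m\gtrsim L^{d/2}=(h/\beta)^{d/6}$ and a vector $e\neq0$ such that

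$$
\|p(S_hG)e\|_G\ge\tfrac34\|e\|_G\qquad\text{for all }p\in\mathcal P_m.\tag{5.6}
$$

Since $S_hG$ is invertible, (5.6) implies that $e,S_hGe,\dots,(S_hG)^me$ are linearly independent. The minimum over $\mathcal P_m$ is therefore continuous in $(\theta,e)$ at this point. By (5.1) it exceeds $\frac12\|e\|_G$ for all small $\mu$.

(b) Again let $\theta=\beta^{-1/2}\chi$. Write $y=\sum_ky_k\otimes\psi_k$ and $K_hy=\sum_kg_k\otimes\psi_k$. The second differences of $\chi K_hy$ involve the jump only on the columns $x_1=x_\pm$. Thus (4.4) gives
$$
\|E_ly\|\lesssim\beta^{-1/2}\Bigl[h^2\|y\|+\Bigl(h\sum_{k,\pm}|g_k(x_\pm)|^2\Bigr)^{1/2}\Bigr].
$$
As in Lemma 5.2, $|g_k(x_\pm)|\lesssim k^{-3/2}\|y_k\|$. Imposing the $2(j-1)$ linear conditions $g_k(x_\pm)=0$ for $k<j$, and using the min-max principle, we obtain
$$
s_i(E_l)\lesssim\epsilon_i:=h^2\beta^{-1/2}+(L/i)^{3/2}.
$$
By (4.3) and the singular value inequalities for sums and products, $s_i(Z)\lesssim\epsilon_i+\epsilon_i^2$.

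For small $c$ there is consequently an integer $r\asymp L$ with $s_{r+1}(Z)\le1/10$ and $s_i(Z)\lesssim(r/i)^3$ for $i\le r$. Then
$$\prod_{i\le r}(1+5s_i(Z))\le C^r(r^r/r!)^3\le e^{C'r}.$$
Apply Lemma A.2 to $(I+Z)^{-1}=G^{1/2}S_hG^{1/2}$. It gives $p\in\mathcal P_m$ with $m\lesssim r+\ln(1/\mathrm{tol})$ and $\|p(S_hG)\|_G\le\mathrm{tol}/2$. By continuity, the same polynomial achieves $\mathrm{tol}$ for small $\mu$.

(c) This is the classical treatment of outlying eigenvalues [1]. For every $\lambda\ge\beta$, (2.2) bounds the $j$th largest eigenvalue $z_j$ of $G$ by $1+C\beta^{-1}j^{-4/d}$. The polynomial $\prod_{j\le r}(1-z/z_j)$ annihilates the first $r$ eigenvalues and has modulus at most one on the others. Multiplying it by a Chebyshev polynomial for the remaining interval gives
$$m(I,\mathrm{tol})\lesssim r+(1+\beta^{-1/2}r^{-2/d})\ln(1/\mathrm{tol}).$$
Take $r=\lceil\beta^{-d/(2d+4)}\rceil$. ∎

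Right-hand sides for which (a) holds occur arbitrarily close to the central path. Move the primal component of the central point to $u_\mu+t\theta e$, with $e$ from (5.6), and keep the multipliers. The rescaled Newton correction toward the same central point is $-te+O(t^2)$. By the continuity used above, the lower bound applies to this Newton system, with zero initial guess, for all small $t\ne0$.

The threshold $\beta\asymp h$ is exact for the Example in both dimensions. Indeed, (4.4) and $\|K_hy\|_\infty\lesssim\|y\|$ give $\|E_l\|\lesssim(h/\beta)^{1/2}$ for the limiting weight. Thus $\operatorname{err}(S_h)\lesssim(h/\beta)^{1/2}$ when $h/\beta$ is small and $\mu$ is sufficiently small.

Now take $\beta=h^p$ with $1<p<4$. Without constraints, Proposition 4.2 gives $\operatorname{err}(S_h)\lesssim h^{2-p/2}\to0$. For the Example with $d=3$ and sufficiently small $\mu$, Theorem 5.4 gives
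$$
\frac{m(S_h,1/2)}{m(I,1/2)}\gtrsim h^{-(2p-5)/10}.
$$
For $p>5/2$ the preconditioner therefore increases the worst-case number of fine-grid mat-vecs by an unbounded factor, even if coarse solves are free. We do not know whether the exponent $1/2$ in the three-dimensional lower bound is sharp.

## Appendix A. Some facts about residual polynomials

The first lemma combines a sampling inequality of Ehlich–Zeller type [8] with the duality between worst-case and ideal Krylov convergence for normal matrices [9]. The Chebyshev and Bernstein inequalities used in its proof can be found in [3].

**Lemma A.1.** *Let $A$ have orthonormal eigenvectors $v_j$ with eigenvalues $z_j=z_*y_j^2$, where $z_*>0$ and $y_j\in(0,1]$. Suppose every point of $[0,1]$ is within $\Delta$ of some $y_j$. If $1\le m\le1/(200\Delta)$, there is a unit vector $e$ with $\|p(A)e\|\ge3/4$ for all $p\in\mathcal P_m$.*

*Proof.* For $p\in\mathcal P_m$ put $Q(y)=p(z_*y^2)(1-y^2)^m$. Let $H\ge1$ be the maximum of $|Q|$ on $[-1,1]$, attained at $y_*\ge0$.

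On $[-\frac12,\frac12]$ we have $|p(z_*y^2)|\le(4/3)^mH$. By Chebyshev's inequality, passing to $[-1,1]$ increases the maximum of a polynomial of degree $2m$ by at most $4^{2m}$. Hence $|Q(y)|\le\bigl(\frac{64}3(1-y^2)\bigr)^mH$, and so $1-y_*^2\ge3/64$.

Within distance $\Delta$ of $y_*$ we then have $1-y^2\ge1/36$. Bernstein's inequality gives $|Q'(y)|\le4mH/\sqrt{1-y^2}\le24mH$ there. Consequently
$$\max_j|p(z_j)|\ge\max_j|Q(y_j)|\ge(1-24m\Delta)H\ge3/4.$$

Thus $|p(0)|\le\frac43\max_j|p(z_j)|$ for every polynomial of degree at most $m$. By the Hahn–Banach theorem, $p(0)=\sum_jc_jp(z_j)$ with fixed coefficients satisfying $\sum_j|c_j|\le4/3$. Put $\omega_j=|c_j|/\sum_i|c_i|$ and $e=\sum_j\sqrt{\omega_j}\,v_j$. For $p\in\mathcal P_m$, the Cauchy–Schwarz inequality gives
$$1\le\tfrac43\Bigl(\sum_j\omega_jp(z_j)^2\Bigr)^{1/2}=\tfrac43\|p(A)e\|.\qquad∎$$

The second lemma uses Nevanlinna's method of cancelling the poles of a resolvent with a determinant [12].

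**Lemma A.2.** *Let $Z$ be a real matrix with $I+Z$ invertible and $s_{r+1}(Z)\le1/10$, where $r\ge1$. Put $A=(I+Z)^{-1}$ and $V=\prod_{i\le r}(1+5s_i(Z))$. If $2^m\ge2V$, there is $p\in\mathcal P_m$ with $\|p(A)\|\lesssim V^22^{-m}$.*

*Proof.* Write $Z=Z_0+Z_1$, where $Z_1$ is the truncated singular value decomposition of rank at most $r$. For $|1-z|\ge1/2$ put $\xi=z/(1-z)$, so that $|\xi|\le3$, and define
$$F(z)=\xi(I-\xi Z_0)^{-1}Z_1,\qquad D(z)=\det(I-F(z)).$$
These functions are holomorphic in that region, including at infinity, and $D(0)=1$. Since $s_i(F)\le5s_i(Z_1)$, both $|D|$ and $\|\operatorname{adj}(I-F)\|$ are at most $V$. Therefore
$$
D(z)(z-A)^{-1}=-(1-z)^{-1}(I+Z)\operatorname{adj}(I-F)\,(I-\xi Z_0)^{-1}
$$
extends holomorphically to the region, with norm $O(V^2)$.

Expand $D(z)=\sum_{i\ge0}d_i(1-z)^{-i}$. The coefficients are real and satisfy $|d_i|\le V2^{-i}$. The polynomial $p_0(z)=\sum_{i\le m}d_i(1-z)^{m-i}$ has $|p_0(0)-1|\le V2^{-m}\le1/2$, and it differs from $(1-z)^mD(z)$ by $O(1/z)$ at infinity. Apply Cauchy's formula on a large circle and then contract the contour:
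$$
p_0(A)=\frac1{2\pi i}\oint_{|1-z|=1/2}(1-z)^mD(z)(z-A)^{-1}\,dz.
$$
This has norm $O(V^22^{-m})$. Take $p=p_0/p_0(0)$. ∎
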